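# Order-Optimal Release Tolerance for Satellite Swarms with Bounded Inter-Satellite Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A propellantless swarm must absorb its release errors through weak forces between neighbors before its members drift apart. This study asks how much error any controller can absorb. The model has linearized $J_2$-averaged dynamics without drag, bounded equal-and-opposite link forces, a commissioning delay $\tau$, and a carrier that can follow the swarm. The $N$ release-velocity errors are independent centered Gaussians with standard deviation $\sigma$ per axis. For every release schedule and every graph that stays connected as it grows, a causal centralized controller keeps all pairwise formation errors below
$$C\Bigl(\sigma^2\log(N/\beta)/\lambda+\sigma\tau\sqrt{\log(N/\beta)}\Bigr)$$
for all time, with probability at least $1-\beta$. Here $\beta\le1/2$, $\lambda$ is the smallest cut capacity during growth, and $C$ is absolute. With $\lambda$ replaced by the average weighted degree, the same expression is a lower bound for every causal controller, up to a constant. The bounds match for graphs with bounded average degree and comparable link strengths. For simultaneous release, the optimum is determined up to absolute constants on every connected graph. Its first term is then $\sigma^2$ times the all-terminal reliability threshold, and a nearest-neighbor law attains it.

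## 1. Introduction

Swarms of small satellites can form apertures larger than any launch vehicle can carry, and magnetic actuation can hold their shape without propellant [1], [2]. Magnetic forces are weak, short-ranged, and internal to the swarm. They cannot remove the momentum of a release error, only pass it between satellites. The accuracy required of the release mechanism therefore depends on the whole network.

Yoshikado and Takahashi [1] studied this requirement for sequential release under an unsaturated linear consensus law. Their sufficient condition bounds the risk for each new link at the instant of activation. Their simulations suggest that this requirement converges as the swarm grows. They leave open the best release interval and the treatment of more general graphs.

However, a mission needs every link to be safe at every time, with every actuator within its limit. A hardware specification should also distinguish the limits of one control law from those of the physical system. Bounded actuation is known to make connectivity preservation infeasible for some initial velocities [3]. The minimum peak displacement is known when one newcomer joins a resting chain of individually actuated vehicles [4]. Under persistent noise, linear local relative feedback gives errors that grow polynomially with the size of a chain or planar lattice [5]. These results do not give the best achievable release tolerance of a large swarm.

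### Contributions and Paper Organization

The first contribution is a whole-mission bound for arbitrary release schedules and growing connected graphs, together with a converse for all causal controllers (Theorem 4.4). For bounded average degree and comparable link strengths, it determines the tolerance up to a constant. Neither the arrangement of the links nor the release timing changes its order at a fixed commissioning delay.

The second contribution treats simultaneous release on an arbitrary weighted graph. A cut criterion gives the least possible excursion up to a constant, and a local law attains it (Theorem 4.5). For Gaussian errors, this excursion is governed by classical network reliability (Theorem 4.6).

Several ingredients come from other fields. Averaging over spanning trees [6], [7] and reducing a tree to a chain by a tour [8] are used in statistics on graphs. The recursion along the tour and its tail bound come from queueing theory [9]. Joining static decompositions across time scales follows the trace method of interpolation theory [10]. Sign feedback is standard in consensus [11]. Cut sums and tree packings are established tools for reliability [12], [13], and the graph estimate in Appendix D is a variant of those arguments.

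Sections 2 and 3 give the notation and the problem. Section 4 states the results, Section 5 applies them to the formation of [1], and Section 6 concludes. The appendices contain the proofs.

## 2. Preliminaries

This section collects the orbital, graph-theoretic, and probabilistic facts used later. The symbol $|\cdot|$ denotes the maximum norm on vectors. The letter $C$ denotes absolute constants that may change between lines. The relation $U\asymp V$ means $V/C\le U\le CV$.

### Relative Dynamics with Averaged $J_2$ Effects

For $X=(x,y,z)$ in radial, along-track, and cross-track coordinates, the averaged Hill operator [14] is
$$\mathcal HX=(\ddot x-\gamma\dot y-\kappa x,\ \ \ddot y+\gamma\dot x,\ \ \ddot z+\omega_z^2z).$$
With mean motion $n$, its coefficients are
$$\gamma=2n\sqrt{1+s_{J_2}},\qquad \kappa=(3+5s_{J_2})n^2,\qquad \omega^2=\gamma^2-\kappa=(1-s_{J_2})n^2 .$$
We assume $|s_{J_2}|\le1/10$ and $n/2\le\omega_z\le2n$, and omit secular cross-track growth. Free space is included as $n=0$, with $1/n=\infty$.

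The solution of $\mathcal HX=F$ with $X(0)=0$ and $\dot X(0)=p$ is
$$X(t)=\Phi(t)p+\int_0^t\Phi(t-s)F(s)\,ds .$$
Here $\Phi(0)=0$ and, for $n>0$,
$$\dot\Phi(t)=\begin{bmatrix}\cos\omega t&\frac\gamma\omega\sin\omega t&0\\ -\frac\gamma\omega\sin\omega t&\frac{\gamma^2\cos\omega t-\kappa}{\omega^2}&0\\ 0&0&\cos\omega_zt\end{bmatrix}.\tag{1}$$
For $n=0$, $\dot\Phi$ is the identity. In both cases its entries are bounded by $C$.

### Graphs, Cuts, and Reliability

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple connected graph with capacities $c_e>0$. The column of its incidence matrix $E$ for $e=(i,j)$ is $\delta_i-\delta_j$, where $\delta_i$ is a standard basis vector. For $S\subset\mathcal V$, let $\partial S$ be the set of edges leaving $S$ and $c(S)$ their total capacity. The average and maximum of the weighted degrees $c(\{i\})$ are $\bar d$ and $d_{\max}$.

If every cut has capacity at least $\lambda$, two classical facts hold.

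- Any two nodes are joined by a unit flow of magnitude at most $c_e/\lambda$ on each edge (max-flow min-cut).
- Some probability distribution on spanning trees includes each edge with probability at most $2c_e/\lambda$ (the fractional Nash-Williams–Tutte theorem [15]).

Delete each edge independently with probability $e^{-Tc_e}$. The *reliability threshold* $T_\beta(\mathcal G)$ is the least $T$ for which the remaining graph is connected with probability at least $1-\beta$.

### Gaussian Estimates

A standard normal variable $\zeta$ satisfies, for $x\ge0$,
$$\mathbb P(|\zeta|>x)\le e^{-x^2/2},\qquad \sup_b\mathbb P(|\zeta-b|\le x)\le(1-e^{-x^2})^{1/2}.\tag{2}$$
For the second bound, take $b=0$, which is the maximizer, and enclose a square in a disk.

For $m\ge1/2$, $0<\beta\le1/2$, and $x\ge0$,
$$(1-e^{-x})^m\ge1-\beta\quad\Longrightarrow\quad x\ge\tfrac1{12}\log(10m/\beta),\tag{3}$$
because the hypothesis gives $e^{-x}\le\min\{3/4,\,2\beta/m\}$.

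## 3. Problem Formulation

This section defines the admissible policies and the safety requirement.

### Sequential Deployment with Bounded Forces

Satellites $1,\dots,N$, with $N\ge2$, have equal masses and are released at deterministic times $t_1\le\dots\le t_N$. Ties are allowed. Satellite $j$ coasts until it becomes *active* at $t_j+\tau$, where $\tau\ge0$.

Let $\mathcal G(t)$ be the subgraph of $\mathcal G$ induced by the satellites released by time $t$. Each $\mathcal G(t)$ is assumed connected. Let $\lambda$ be the smallest cut capacity in any $\mathcal G(t)$ with at least two nodes.

Each satellite has a nominal slot that follows a free orbit. Its deviation $X_j$ from that slot obeys
$$\mathcal HX_j=(Ef)_j,\qquad f_e(t)\in\mathbb R^3,\qquad |f_e(t)|\le c_e .\tag{4}$$
Forces are expressed per unit mass, and $f_e=0$ until both endpoints are active. At release,
$$X_j(t_j)=X^c,\qquad \dot X_j(t_j)=V^c+\xi_j ,$$
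where the errors $\xi_j\sim\mathcal N(0,\sigma^2I_3)$ are independent and $\sigma>0$.

The carrier selects the *aim* $(X^c,V^c)$ at each release time, and satellites released together share it. This lets the carrier follow the common drift of the swarm, which internal forces cannot stop. A similar assumption is implicit in [1], where each new satellite is located relative to an existing one.

A *policy* is a measurable causal rule for the forces and aims. Forces at time $t$ may depend on the errors of satellites active at $t$. The aim at time $t$ may depend on the errors of satellites activated before $t$.

### Whole-Mission Safety Requirement

Define the peak formation error by
$$R=\sup_t\ \max_{i,j:\ t_i,t_j\le t}|X_i(t)-X_j(t)| .$$
For a mission risk $0<\beta\le1/2$, set
$$r^*=\inf\{r:\ \text{some policy has }\mathbb P(R\le r)\ge1-\beta\},\qquad L=\log(N/\beta).$$
Let $r^*_{\rm link}\le r^*$ be the same quantity with the maximum restricted to linked pairs. If the nominal link lengths are at most $r_c-\sqrt3\,r$, then $R\le r$ keeps every link within the control range $r_c$ forever.

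## 4. Main Results: Limits of Release Tolerance

This section first relates orbital motion to free-space motion. It then treats arbitrary schedules and simultaneous release.

### Two Estimates for the Orbital Dynamics

The first lemma is a stopping-distance bound.

**Lemma 4.1.** *Let $\mathcal HP=F$ on $[0,\infty)$, with $P(0)=0$ and $\dot P(0)=p$. Suppose $|P|\le r$, $|F|\le b$ with $b>0$, and $F=0$ on $[0,\tau)$. Then*
$$|p_y|\bigl(\tau+|p_y|/b\bigr)\le Cr,\qquad |p_a|\min\{|p_a|/b,\,1/n\}\le Cr\quad(a=x,z).$$

The second transfers a suitably decaying free-space maneuver to orbit.

**Lemma 4.2.** *Let $q:[0,\infty)\to\mathbb R^3$ have a locally Lipschitz derivative and $q(0)=0$. Suppose each component satisfies*
$$|q_a|+t|\dot q_a|+t^2|\ddot q_a|\le A\quad\text{for almost every }t .\tag{5}$$
*For $a=x,z$, it is enough that (5) hold for $t<1/n$ and that $\ddot q_a=0$ afterward. Then the solution of $\mathcal HY=\ddot q$ with $Y(0)=0$ and $\dot Y(0)=\dot q(0)$ satisfies $|Y|\le CA$.*

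*Proof.* Both lemmas are proved in Appendix A. ∎

### Arbitrary Release Schedules

The next lemma spreads random momentum until every speed is below a chosen level $v$. The impulse needed on a given link has an exponential tail that does not depend on the size of the graph.

**Lemma 4.3.** *Fix a graph $\mathcal G(t)$, a set $I$ of its nodes, and $v>0$. Let $\eta_j$, $j\in I$, be independent centered Gaussians of variance at most $\sigma^2$, and let $\eta=0$ off $I$. There are functions $u,J,\ell$ of $\eta$ such that*
$$\eta=u+EJ+\ell\delta_1,\qquad |u|\le v,\qquad u=0\text{ off }I,$$
*where $J$ is supported on the edges of $\mathcal G(t)$, and*
$$\mathbb E\exp\frac{\lambda v|J_e|}{4c_e\sigma^2}\le4\quad\text{for every }e,\qquad \mathbb E\exp\frac{v|\ell|}{\sigma^2}\le4 .\tag{6}$$
*If $v\sqrt N\le\sigma$, one may take $u=0$.*

**Theorem 4.4 (Tolerance for every schedule).** *In the model of Section 3,*
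$$\frac1C\Bigl(\frac{\sigma^2L}{\bar d}+\sigma\tau\sqrt L\Bigr)\ \le\ r^*\ \le\ C\Bigl(\frac{\sigma^2L}{\lambda}+\sigma\tau\sqrt L\Bigr).$$
*The lower bound also holds for $r^*_{\rm link}$, with $d_{\max}$ in place of $\bar d$. The upper bound is achieved by a centralized policy that knows only $N,\beta,\sigma,\tau,\lambda$ and the orbit in advance. All its forces vanish after a finite time.*

*Proof.* The lemma and the theorem are proved in Appendix B. ∎

The difficulty is that new errors arrive while old ones are still being absorbed. About $\log N$ time scales can load one link at once, and reserving worst-case force for each would cost an extra logarithm. The construction arranges that well-separated scales act on disjoint sets of satellites at any instant. Their loads are therefore independent, and the total load concentrates.

### Simultaneous Release on an Arbitrary Graph

Now let every $t_j=0$. Write $\bar\xi$ for the mean error and $p(S)=\sum_{i\in S}(\xi_i-\bar\xi)$. With $H_y=\infty$ and $H_x=H_z=1/n$, define
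$$\rho(\xi)=\max_{a\in\{x,y,z\}}\ \max_{\emptyset\ne S\subsetneq\mathcal V}\ \frac{|p_a(S)|}{|S|}\min\Bigl\{\frac{|p_a(S)|}{c(S)},\,H_a\Bigr\}.$$
The along-track term is twice the free-space stopping distance of $S$, treated as a rigid body braked by its boundary links.

The following law needs no knowledge of the cuts. Define $q$ by $\ddot q=Ef$, $q(0)=0$, and $\dot q_i(0)=\xi_i-\bar\xi$. On each axis $a$, for $t<H_a$ and $e=(i,j)$, set
$$w_i=q_i+8t\dot q_i+4t^2\ddot q_i,\qquad g_e\in-c_e\operatorname{Sgn}(w_i-w_j),\qquad f_e(t)=\frac4{t^4}\int_0^ts^3g_e(s)\,ds .\tag{7}$$
Here $\operatorname{Sgn}(0)=[-1,1]$, and the force on that axis is zero after $H_a$. A link obtains $q_i-q_j$ by integrating $\mathcal H(X_i-X_j)$ twice. It needs only its relative state, a clock, and the net forces on its endpoints.

**Theorem 4.5 (Cut criterion).** *Consider simultaneous release with $\tau=0$, and fix any $\xi$. Every force history satisfying (4) has $R\ge\rho(\xi)/C$. The closed loop (7) has a solution, and every solution satisfies (4) and $R\le C\rho(\xi)$.*

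*Proof.* See Appendix C. ∎

**Theorem 4.6 (Equivalence with network reliability).** *For simultaneous release in the model of Section 3, on every connected weighted graph and for every $\tau\ge0$,*
$$r^*\asymp\sigma^2T_\beta(\mathcal G)+\sigma\tau\sqrt L .$$
*The forces of (7), delayed by $\tau$, achieve this order.*

*Proof.* See Appendix D. ∎

Thus, for $\tau=0$ and up to a constant factor in $r$, the formation can be held within $r$ exactly when its graph survives independent link failures of probability $\exp(-c_er/\sigma^2)$ at the same risk level.

## 5. Analytical Case Study

This section applies Theorem 4.4 to the geometry of [1], where rows of three satellites are released at intervals $\Delta T$ to form a grid strip. Let each satellite have mass $m$ and each link have force limit $F$. Take $\tau=\Delta T$. For rows of any width, $\lambda\ge F/m$ and $d_{\max}\le4F/m$. Solving the bounds of Theorem 4.4 for $\sigma$ gives the following.

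**Corollary 1.** *For this protocol in the model of Section 3, the supremum of the dispersions compatible with margin $r$ and mission risk $\beta\le1/2$ is*
$$\sigma_{\max}\asymp\frac{\min\{\sqrt{Fr/m},\ r/\Delta T\}}{\sqrt{\log(N/\beta)}} .$$
*This holds whether the margin is imposed on all pairs or only on linked pairs.*

No fixed dispersion therefore protects arbitrarily large strips. This is consistent with the convergence observed in [1], which concerns risk per link and per stage. The price of a whole-mission guarantee grows only as $\sqrt{\log N}$.

Every interval $\Delta T\le\sqrt{mr/F}$ is optimal up to a constant. Beyond that value the tolerance falls as $1/\Delta T$. In this drag-free model, waiting for earlier errors to decay can gain at most a constant factor.

## 6. Conclusions and Discussions

This study determines the order of the optimal release tolerance in two settings. The first is any schedule on graphs with bounded average degree and comparable link strengths. The second is simultaneous release on any connected graph.

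For sequential release on general graphs, a gap of order $\bar d/\lambda$ remains. The sequential policy is centralized, and whether a nearest-neighbor law can match it is open. The constants have not been optimized, so the results are scaling laws and do not yet give numerical specifications.

The model assumes exact measurements and independently commanded link forces. It omits attitude dynamics and the drag and tip-off effects included in [1].

## Appendices

### A. Orbital Estimates (Proofs of Lemmas 4.1 and 4.2)

**Lemma 4.1.** For the first estimate, assume $p_y>0$ by symmetry and put $h=\tau+p_y/(2b)$. The function $M=\dot P_y+\gamma P_x$ satisfies $M(0)=p_y$ and $\dot M=F_y$. Hence $M\ge p_y/2$ on $[0,h]$. Integration gives $p_yh/2\le(1+\gamma h)r$, which suffices when $nh\le4$.

When $nh>4$, write the radial equation as
$$\kappa M=\gamma\ddot P_x-\omega^2\dot P_y-\gamma F_x .$$
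Multiply by $\sin^2(\pi t/h)$ and integrate by parts on $[0,h]$. The boundary terms vanish, and $\int_0^h|F_x|\le p_y/2$. Thus
$$\kappa p_yh/4\le4\pi\gamma r/h+2\omega^2r+\gamma p_y/2 .$$
Since $\kappa h/8\ge1.25\,n\ge\gamma/2$, the last term is absorbed on the left. Dividing by $\kappa\asymp n^2$ gives $p_yh\le Cr$.

For $a=x,z$, take $h=\min\{|p_a|/b,1/n\}$. Integrating the equation for that component twice gives
$$h|p_a|\le bh^2/2+C(1+nh+n^2h^2)r\le h|p_a|/2+Cr .\qquad∎$$

**Lemma 4.2.** If $n=0$, then $Y=q$. Otherwise, integration by parts gives $Y(t)=\int_0^t\dot\Phi(t-s)\dot q(s)\,ds$. The only constant term in (1) contributes a bounded multiple of $q_y(t)$. It remains to bound $\int_0^te^{i\nu s}\dot q_a(s)\,ds$ for $n/2\le\nu\le2n$.

Let $t'=\min\{t,1/n\}$. The integral over $[0,t']$ has modulus at most
$$|q_a(t')|+\nu\int_0^{t'}s|\dot q_a|\,ds\le3A .$$
If $t>1/n$, integration by parts bounds the remainder by
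$$\nu^{-1}\Bigl(|\dot q_a(1/n)|+|\dot q_a(t)|+\int_{1/n}^\infty|\ddot q_a|\Bigr)\le6A .$$
This holds under either hypothesis on $q_a$. ∎

### B. Sequential Release (Proofs of Lemma 4.3 and Theorem 4.4)

**Lemma 4.3.** Fix a spanning tree and a closed tour from node 1 that traverses each tree edge twice. List $I$ as $j_1,\dots,j_M$ in order of first visit. Starting from $Q_0=0$, let $u_{j_m}$ be the point of $[-v,v]$ nearest to $Q_{m-1}+\eta_{j_m}$, and put
$$Q_m=Q_{m-1}+\eta_{j_m}-u_{j_m}.$$
Send $Q_m$ along the tour from $j_m$ to $j_{m+1}$, and send $Q_M$ onward to node 1. This gives the decomposition with $\ell=Q_M$. Each tree edge carries at most two of the $Q_m$, and their indices do not depend on $\eta$.

Since $Q_m\le\max\{0,\,Q_{m-1}+\eta_{j_m}-v\}$,
$$Q_m\le\max_{0\le l\le m}\sum_{i=l+1}^m(\eta_{j_i}-v).$$
Also $\mathbb E\exp(2v(\eta_j-v)/\sigma^2)\le1$. Apply the maximal inequality for nonnegative supermartingales to the sums in reverse order. Together with symmetry, this gives
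$$\mathbb P(|Q_m|>x)\le2e^{-2vx/\sigma^2},\qquad\text{so}\qquad\mathbb Ee^{v|Q_m|/\sigma^2}\le3 .$$
If $v\sqrt N\le\sigma$, take $u=0$ instead. Then $Q_m$ is Gaussian with variance at most $N\sigma^2$, and the same expectation is at most $2e^{1/2}<4$.

Average $u,J,\ell$ over the tree distribution of Section 2. Then $|J_e|$ is at most a nonnegative combination of variables $|Q_m|$ with total weight at most $4c_e/\lambda$. For $|\ell|$ the total weight is one. Convexity gives (6). ∎

**Upper bound in Theorem 4.4.** Steps 1–4 are carried out on each axis separately.

*Step 1: Windows.* For a large absolute constant $C_0$, set
$$v_0=3\sigma\sqrt L,\qquad h_0=2\tau+C_0\sigma\sqrt L/\lambda,\qquad A=v_0h_0 .$$
Let $h_k=2^kh_0$ and $v_k=A/h_k$. Let $K$ be the first index with $v_K\sqrt N\le\sigma$. Then $K+1\le CL$, independently of $C_0$. By (2), counting all three axes,
$$\mathbb P\bigl(\max_j|\xi_j|>v_0\bigr)\le3Ne^{-9L/2}\le\beta/2 .\tag{8}$$

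A *window* of level $k\in\{0,\dots,K\}$ is an interval $I=[b_I-h_k,b_I)$, with $b_I\in h_k\mathbb Z$, that contains a release time. Identify it with the satellites released in it. Apply Lemma 4.3, with $v=v_k$ and the graph released before $b_I$, to each of the vectors
$$\eta_j=\xi_j,\qquad \eta'_j=\frac{b_I-t_j}{h_k}\,\xi_j\qquad(j\in I).$$
Call the outputs $(u^I,J^I,\ell^I)$ and $(u'^I,J'^I,\ell'^I)$. At level $K$, take $u^I=u'^I=0$. These outputs depend only on errors in $I$.

*Step 2: Planned free-space motion.* Fix a smooth nondecreasing function $\varphi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\varphi_I(t)=\varphi((t-b_I)/h_k)$. For $k<K$, let $\chi_I=\varphi_I-\varphi_{I^+}$, where $I^+$ is the next-level window containing $I$. At level $K$, let $\chi_I=\varphi_I$.

For $k<K$, $\chi_I$ is supported in $[b_I+h_k,\,b_I+5h_k]$. At every level, $|\chi_I^{(m)}|\le Ch_k^{-m}$ for $m\le2$.

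Let $I_0,\dots,I_K$ be the windows containing $t_j$. For $t\ge t_j$, define
$$q_j(t)=(1-\varphi_{I_0}(t))(t-t_j)\xi_j+\sum_{k=0}^{K}\chi_{I_k}(t)\bigl[(t-b_{I_k})u_j^{I_k}+h_ku_j'^{I_k}\bigr].$$
Write $s=t-t_j$ for the age of the satellite. The first term vanishes for $s\ge3h_0$. The term of level $k<K$ vanishes unless $h_k\le s\le6h_k$, and the term of level $K$ is zero. At most four terms are therefore present at any age. On the event $\max_j|\xi_j|\le v_0$,
$$|q_j^{(m)}(t)|\le CA\,(s+h_0)^{-m},\qquad m=0,1,2 .\tag{9}$$
Moreover, $q_j=s\xi_j$ for $s\le h_0$, and $q_j=0$ for $s\ge3h_K$.

*Step 3: Realization by link forces.* Put
$$\alpha_I=\frac{d^2}{dt^2}\bigl[(t-b_I)\chi_I\bigr],\qquad \alpha'_I=h_k\ddot\chi_I .$$
Both are bounded by $C/h_k$. Both vanish unless $b_I+h_k<t<b_I+5h_k$, in which case $I$ is called *alive*. Because $h_k\ge2\tau$, every satellite released before the end of an alive window is active.

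We have $\sum_k\chi_{I_k}=\varphi_{I_0}$ and $(t-b_I)\eta_j+h_k\eta'_j=(t-t_j)\xi_j$. Substituting the decompositions of Step 1 gives $\ddot q=Ef^0+B\delta_1$, where
$$f^0=-\sum_I(\alpha_IJ^I+\alpha'_IJ'^I),\qquad B=-\sum_I(\alpha_I\ell^I+\alpha'_I\ell'^I).$$

Let $N(t)$ be the number of active satellites and $\mathbf 1$ their indicator vector. Averaging unit flows from node 1 to the active nodes gives a flow $f^1$ with
$$Ef^1=B\bigl(\delta_1-\mathbf 1/N(t)\bigr),\qquad |f^1_e|\le|B|c_e/\lambda .$$
The planned force $f=f^0+f^1$ then satisfies
$$Ef=\ddot q+\mu\mathbf 1,\qquad \mu=-B/N(t),\tag{10}$$
with $f=0$ and $\mu=0$ before the first activation. Since $-\mu$ is the mean of $\ddot q_j$ over active satellites, (9) gives $|\mu|\le CA/h_0^2$.

*Step 4: Force limits.* For a window of level $k$ and a link $e$, define
$$Z_{I,e}=\frac{v_k}{4\sigma^2}\Bigl(\frac{\lambda(|J_e^I|+|J_e'^I|)}{4c_e}+|\ell^I|+|\ell'^I|\Bigr).$$
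By (6) and convexity, $\mathbb Ee^{Z_{I,e}}\le4$. Since $v_kh_k=A$,
$$|f_e(t)|\le\frac{Cc_e\sigma^2}{\lambda A}\sum_{I\text{ alive at }t}Z_{I,e}.\tag{11}$$

At time $t$, at most four windows of level $k$ are alive, and their satellites have ages in $(h_k,6h_k)$. Levels that differ by at least three thus involve disjoint satellites. Split the alive windows according to $k$ modulo 3. Within each class the variables $Z_{I,e}$ are independent. Hölder's inequality gives
$$\mathbb E\exp\Bigl(\frac13\sum_{I\text{ alive at }t}Z_{I,e}\Bigr)\le4^{4(K+1)/3}\le e^{CL}.$$

There are at most $N(K+1)$ windows, and each is alive on one deterministic interval. The number of combinations of axis, link, and set of alive windows is therefore at most $e^{CL}$. By Markov's inequality and a union bound, all the sums in (11) are at most $CL$ with probability at least $1-\beta/2$.

None of these constants depends on $C_0$, and $A\ge3C_0\sigma^2L/\lambda$. A sufficiently large $C_0$ thus gives $|f_e(t)|\le c_e$ for all links and times on this event. Clip the planned forces to their limits so that the policy is always admissible. Together with (8), with probability at least $1-\beta$ no clipping occurs and (9) holds.

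*Step 5: Aims and orbital motion.* Let $X_*$ solve $\mathcal HX_*=\mu$ with zero state at $t_1$. Aim satellite $j$ along the free orbit $X_j^0$ whose position and velocity agree with those of $X_*$ at $t_j+\tau$.

This choice is causal. Up to time $t_j+\tau$, the function $\mu$ uses only windows with $b_I\le t_j+\tau-h_0\le t_j-\tau$. Their satellites were activated before $t_j$. The counts $N(t)$ over this period are also known at $t_j$.

Let $Y_j$ solve $\mathcal HY_j=\ddot q_j$ from the state $(0,\xi_j)$ at $t_j$. By (9) and Lemma 4.2, $|Y_j|\le CA$. During coasting,
$$X_j=X_j^0+Y_j,\qquad |X_j^0-X_*|\le C\tau^2\sup|\mu|\le CA .$$
After activation, (10) gives $X_j=X_*+Y_j$. Hence $R\le CA$, which is the stated bound. All forces vanish after $t_N+3h_K$. ∎

**Lower bound in Theorem 4.4.** Fix a policy with $\mathbb P(R\le r)\ge1-\beta$. More than $N/2$ satellites have weighted degree at most $2\bar d$. Let $i$ be the first of them and $\mathcal J$ the set of the others, so $|\mathcal J|\ge N/3$.

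Take $j\in\mathcal J$ and two error vectors $\xi,\xi'$ that both give $R\le r$ and agree for satellites $1,\dots,j-1$. The two runs have the same aims through time $t_j$ and the same forces before $t_j+\tau$. Let $P$ be the difference of $X_j-X_i$ between the runs, with time measured from $t_j$.

Lemma 4.1 applies with $p=\xi_j-\xi'_j$, position bound $2r$, and force bound $8\bar d$. Thus $|\xi_{j,y}-\xi'_{j,y}|\le\varepsilon$, where $\varepsilon\ge0$ is defined by
$$\varepsilon\tau+\varepsilon^2/\bar d=Cr .\tag{12}$$

Fix all radial and cross-track errors. In the success set, each along-track coordinate indexed by $\mathcal J$ is confined to an interval of length $\varepsilon$ determined by the earlier coordinates. Integrate from the last coordinate to the first, using compact subsets of the success set so that projections are measurable. By (2),
$$1-\beta\le\bigl(1-e^{-\varepsilon^2/(4\sigma^2)}\bigr)^{|\mathcal J|/2}.$$
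By (3), $\varepsilon\ge\sigma\sqrt L/C$. Substitution in (12) proves the bound.

For $r^*_{\rm link}$, order tied releases so that each $j\ge2$ has a neighbor $i<j$. This is possible because every $\mathcal G(t)$ is connected. Repeat the argument with that neighbor, $\mathcal J=\{2,\dots,N\}$, and force bound $4d_{\max}$. ∎

### C. The Cut Criterion (Proof of Theorem 4.5)

A common aim does not affect $R$, so take it to be zero.

*Necessity.* The centroid $\bar X$ is unforced. The function $P=\sum_{i\in S}(X_i-\bar X)$ has $\dot P(0)=p(S)$, $|P|\le|S|R$, and $|\mathcal HP|\le c(S)$. Lemma 4.1 gives $\rho(\xi)\le CR$.

*Existence.* Fix an axis. The measurable functions $g$ with $|g_e|\le c_e$ form a convex, weak-* compact, metrizable set. Each determines $f,q,w$ through the equalities in (7). Map $g$ to the nonempty convex set of all $g'$ with $g'_e\in-c_e\operatorname{Sgn}(w_i-w_j)$ almost everywhere. For $|g'_e|\le c_e$, this condition means
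$$\int_0^T\bigl(c_e|w_i-w_j|+g'_e(w_i-w_j)\bigr)\,dt=0\quad\text{for all }T<H_a .$$
Weak-* convergence of $g$ implies pointwise, locally bounded convergence of $w$. The map therefore has a closed graph, and the Kakutani–Fan–Glicksberg theorem [16] supplies a fixed point. In any solution, $f_e$ is a weighted average of $g_e$, so $|f_e|\le c_e$.

*Bound on $w$.* Fix an axis $a$ and consider $t<H_a$. From $t\dot f+4f=4g$,
$$\dot w=9\dot q+16t\,Eg,\qquad w(0)=0,\qquad \textstyle\sum_iw_i=0 .$$
Let $W=\max_iw_i$, which is locally Lipschitz. For almost every $t$, every maximizing index satisfies $\dot w_i=\dot W$.

Suppose that $W>0$ and $\dot W\ge0$ at such a time. Let $S$ be the set of maximizers, a proper subset of $\mathcal V$, and write $p=p_a(S)$ and $c=c(S)$. The force limits give
$$\sum_S\ddot q_i\le c,\qquad \sum_S\dot q_i\le p+ct,\qquad \sum_Sq_i\le pt+ct^2/2 .$$
Across every boundary edge, $w$ is strictly larger inside $S$. Hence $\sum_S(Eg)_i=-c$, and
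$$0\le|S|\dot W\le9(p+ct)-16ct=9p-7ct .$$
It follows that $ct\le9p/7$, and so
$$|S|W\le9pt+\tfrac{25}2ct^2\le25.1\,pt\le33\,p\min\{p/c,\,H_a\}.$$
Thus $\dot W<0$ almost everywhere on $\{W>33\rho\}$, which forces $W\le33\rho$. The same argument for $-w$ gives $|w|\le33\rho$.

*Bound on the motion.* Put $\psi=q+2t\dot q$, so that $w=\psi+2t\dot\psi$. Then
$$\psi(t)=\frac1{2\sqrt t}\int_0^t\frac{w(s)}{\sqrt s}\,ds,\qquad q(t)=\frac1{2\sqrt t}\int_0^t\frac{\psi(s)}{\sqrt s}\,ds .$$
Both integrals are averages, so $|\psi|,|q|\le33\rho$. The identities $2t\dot q=\psi-q$ and $4t^2\ddot q=w+3q-4\psi$ now give (5) with $A=132\rho$. Lemma 4.2 yields $|X_i-\bar X|\le C\rho$. ∎

### D. Network Reliability (Proof of Theorem 4.6)

For a partition $\pi$ of $\mathcal V$, let $c(\pi)$ be the total capacity between distinct parts. Define
$$\Theta=\max_{|\pi|\ge2}\frac{(|\pi|-1)\log(|\pi|/\beta)}{c(\pi)} .$$
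We compare both $T_\beta$ and $r^*$ with $\Theta$.

*Step 1: A sum over cuts.* We claim that
$$\sum_{S\ne\emptyset,\ 1\notin S}e^{-4\Theta c(S)}\le\beta/12 .\tag{13}$$
The function
$$\Lambda(x)=\log\sum_{S:\,1\notin S}\exp\Bigl(-\sum_{e\in\partial S}x_e\Bigr),$$
whose sum includes $S=\emptyset$, is convex and nonincreasing in each coordinate. Put $l=-\nabla\Lambda(4\Theta c)\ge0$. Take a minimum spanning tree for the lengths $l_e$, with edges $e_1,\dots,e_{N-1}$ in nonincreasing order of length. Let $x^*$ equal $\theta_k=\log(24k^2/\beta)$ on $e_k$ and zero off the tree.

For $s>0$, let $\pi_s$ be the partition into components of the edges with $l_e\le s$. Exactly $|\pi_s|-1$ tree edges have length above $s$. For $k<|\pi_s|$, we have $\theta_k\le4\log(|\pi_s|/\beta)$. Therefore
$$\langle l,x^*\rangle=\int_0^\infty\sum_{k<|\pi_s|}\theta_k\,ds\le4\Theta\int_0^\infty c(\pi_s)\,ds\le\langle l,4\Theta c\rangle .$$
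By convexity, $\Lambda(4\Theta c)\le\Lambda(x^*)$. Sets not containing node 1 correspond bijectively, through their boundaries, to subsets of the tree edges. Hence
$$\Lambda(x^*)=\sum_k\log(1+e^{-\theta_k})\le\frac\beta{24}\sum_{k\ge1}k^{-2}\le0.07\beta .$$
Since $e^{0.07\beta}-1\le\beta/12$, (13) follows.

*Step 2: Upper bounds.* A union bound and (13) give $T_\beta\le4\Theta$.

Each $p_a(S)$ is a centered Gaussian with variance at most $\sigma^2|S|$. By (2),
$$\mathbb P\bigl(p_a(S)^2>8\sigma^2\Theta\,|S|\,c(S)\bigr)\le e^{-4\Theta c(S)} .$$
Summing over three axes and both sides of every cut gives $\mathbb P(\rho>8\sigma^2\Theta)\le\beta/2$.

Let $X^0$ be the motion in Theorem 4.5. Delaying its forces by $\tau$ gives $X_i(t)=\Phi(t)\xi_i$ for $t\le\tau$, and afterward
$$X_i(t)=X_i^0(t-\tau)+\bigl(\Phi(t)-\Phi(t-\tau)\bigr)\xi_i .$$
Thus $R\le C\rho+C\tau\max_i|\xi_i|$. Together with (8), this proves $r^*\le C(\sigma^2\Theta+\sigma\tau\sqrt L)$.

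*Step 3: Disjoint weakly attached sets.* Let $\pi$ attain $\Theta$, and put $k=|\pi|$ and $d=4c(\pi)/k$. More than $k/2$ parts have boundary capacity at most $d$. Keep the smaller half of these by size, rounding their number down. This gives disjoint parts $S_1,\dots,S_m$ with
$$m\ge k/5,\qquad c(S_i)\le d,\qquad \sum_i|S_i|\le N/2,\qquad \frac{\log(k/\beta)}d\ge\frac\Theta4 .$$

*Step 4: Lower bound on $T_\beta$.* Contract every part of $\pi$, and explore the surviving edges from a part outside $\{S_1,\dots,S_m\}$. Each edge is examined at most once, in one direction. The reached set therefore has the same law if each edge is replaced by two independent opposite arcs, a standard coupling [17].

In the directed model, every $S_i$ needs a surviving incoming arc, and these events are independent. Hence
$$1-\beta\le(1-e^{-T_\beta d})^m .$$
By (3) and Step 3, $T_\beta\ge\Theta/C$.

*Step 5: Lower bound on $r^*$.* The variables $\zeta_i=p_y(S_i)/(\sigma\sqrt{|S_i|})$ have covariance $I-bb^\top$, where $b_i=\sqrt{|S_i|/N}$. Since $\sum_ib_i^2\le1/2$, this covariance dominates $I/2$. The vector is therefore distributed as the sum of an $\mathcal N(0,I/2)$ vector and an independent Gaussian vector.

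A force history with a commissioning delay is also admissible without one. By Theorem 4.5, $R\le r$ thus forces $\zeta_i^2\le Crd/\sigma^2$ for all $i$. Suppose $\mathbb P(R\le r)\ge1-\beta$. Conditioning on the second Gaussian vector and applying (2) gives
$$1-\beta\le\bigl(1-e^{-Crd/\sigma^2}\bigr)^{m/2}.$$
By (3) and Step 3, $r^*\ge\sigma^2\Theta/C$. Theorem 4.4 also gives $r^*\ge\sigma\tau\sqrt L/C$. Since $T_\beta\asymp\Theta$, the theorem follows. ∎
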